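# Distilling Instruments: Optimal Kernels and Black-Box Model Selection for Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a complete class theorem for nonparametric instrumental variable (IV) regression. Any estimator of the structural function can be distilled into an instrument that is learned without outcomes. A weighted average of outcomes using this instrument matches the original estimator up to constant factors in risk and sample size, simultaneously for all first-stage distributions satisfying an overlap condition. Without overlap, a polynomial number of calls to the estimator matches its performance on a first stage of half the strength. No completeness, link, source, closedness or first-stage smoothness condition is used.

Two consequences follow. First, any $M$ black-box IV methods can be combined, at a cost of $\log(2M)$, into one that matches the best of them in the strong $L^2$ norm. Second, kernel maximum moment regression with a learned instrument kernel attains the optimal pointwise accuracy for every class of first stages with overlap. It also attains the optimal $L^2$ accuracy when the structural kernel is smooth enough and the conditional density is bounded. Risk is averaged over a Gaussian process prior. The results extend to worst-case risk on a reproducing kernel Hilbert space ball at the cost of an effective dimension, which is polylogarithmic for Gaussian kernels and cannot be removed from the distillation bound in general.

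## 1 Introduction

When a treatment and an outcome share unobserved causes, regression does not recover the effect of one on the other. An instrumental variable supplies variation in the treatment that is free of this confounding. How much of that variation can be used depends on the *first stage*, the joint law of treatment and instrument, which is unknown and may be very complex.

Many nonlinear IV methods are available. Some estimate the first stage explicitly (Newey and Powell, 2003; Hartford et al., 2017; Singh et al., 2019). Others replace it by a maximization over test functions (Bennett et al., 2019; Dikkala et al., 2020). Zhang, Imaizumi, Schölkopf and Muandet (2020) solve that maximization in closed form with a kernel $k$ on the instrument, obtaining the estimator MMR-IV. They name efficiency and the optimal choice of $k$ as the main problems left open. Two more general questions lie behind these problems:

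- What accuracy is attainable when the first stage is ill-posed and cannot be estimated well?
- How can methods be compared on data, when the structural error is never observed?

This paper answers both questions by a reduction. We run a given estimator on synthetic confounded data built from treatment–instrument pairs, and record how its output changes when one synthetic outcome is flipped. The averaged response is a valid instrument that retains the accuracy of the estimator. The quality of this instrument can be measured on held-out data without any outcomes.

The contributions are as follows.

(i) We prove that every IV estimator can be distilled in this way, with a finite-sample guarantee for each first stage (Theorem 2).

(ii) We obtain a strong-norm oracle inequality over arbitrary lists of IV methods (Theorem 1 and Corollary 1).

(iii) We characterize the optimal risk over an arbitrary class of first stages with overlap, up to constant factors in risk and sample size (Corollary 2).

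(iv) We show that MMR-IV attains this risk with a learned finite-rank kernel (Theorem 3 and Corollary 3).

(v) We show that the two qualifications in Theorem 2 cannot be dropped (Proposition 2).

Section 2 fixes the model. Section 3 describes the method and Section 4 the selection rule. Section 5 states the main results, and Section 6 discusses earlier work. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Instrumental Variable Regression

Let $\mathcal X$ be a compact metric space and $\mathcal Z$ a standard Borel space. We observe independent copies of $(X,Y,Z)$ satisfying

$$Y=f(X)+\varepsilon,\qquad \mathbb E[e^{a\varepsilon}\mid Z]\le e^{\sigma^2a^2/2}\quad\text{for all }a\in\mathbb R, \tag{1}$$

where $\sigma>0$ is given. Thus $\mathbb E[\varepsilon\mid Z]=0$ and $\mathbb E[\varepsilon^2\mid Z]\le\sigma^2$, while the dependence between $\varepsilon$ and $X$ is unrestricted. The law $P$ of $(X,Z)$ is called the *design*, and a draw from $P$ is called a *pair*.

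Error is measured in the norm $\|\cdot\|$ of $L^2(\nu)$, for a given probability measure $\nu$ on $\mathcal X$. Taking $\nu$ to be a point mass gives pointwise error.

**Structural kernel.** Let $l$ be a kernel on $\mathcal X$, with reproducing kernel Hilbert space (RKHS) $\mathcal H$ and feature map $\phi(x)=l(x,\cdot)$.

**Assumption 1.** The Gaussian process $\mathrm{GP}(0,l)$ has continuous paths and satisfies $\mathbb E\|f\|_\infty^2\le1$.

We assume this throughout. After rescaling, it holds for Gaussian and Matérn kernels on compact subsets of $\mathbb R^d$. It implies $\|\phi(x)\|_{\mathcal H}\le1$.

Let $L:C(\mathcal X)\to L^2(\nu)$ be the inclusion. For a bounded linear map $B:C(\mathcal X)\to L^2(\nu)$, let $\|B\|_{\rm HS}$ be the Hilbert–Schmidt norm of its restriction to $\mathcal H$. Then

$$\mathbb E_{f\sim \mathrm{GP}(0,l)}\|Bf\|^2=\|B\|_{\rm HS}^2,\qquad \sup_{\|f\|_{\mathcal H}\le1}\|Bf\|^2\le\|B\|_{\rm HS}^2. \tag{2}$$

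The *effective dimension* $d_n$ is the least dimension of a nonzero subspace $V\subset\mathcal H$ with $\sup_x\operatorname{dist}(\phi(x),V)^2\le1/n$. For a Gaussian kernel on a compact subset of $\mathbb R^d$, truncating its Taylor expansion gives $d_n=O(\log^dn)$.

**Risks.** For an estimator $\hat f$, let $\rho(\hat f;P,f)$ be the supremum of $\mathbb E\|\hat f-f\|^2$ over all error laws satisfying (1). Define

$$R^{\rm G}(\hat f;P)=\mathbb E_{f\sim\mathrm{GP}(0,l)}\,\rho(\hat f;P,f),\qquad R^{\rm B}(\hat f;P)=\sup_{\|f\|_{\mathcal H}\le1}\rho(\hat f;P,f),$$

using outer expectation if needed. Both risks are worst-case over confounding, and both refer to the single design $P$. We call $f$ *$l$-regular* if it is either a fixed member of the unit ball of $\mathcal H$, or drawn from $\mathrm{GP}(0,l)$ independently of the pairs.

**Two settings.** The *halved design* is $P^{1/2}=\frac12(P+P_X\otimes P_Z)$. It has the same marginals as $P$. Its conditional expectation operator equals half that of $P$ on mean-zero functions. It therefore has the same null space, singular functions and degree of ill-posedness. Comparisons with $P^{1/2}$ will require no assumption on $P$. Comparisons with $P$ itself use the following condition.

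**Assumption 2 (Overlap).** There are a known $\kappa\in(0,1]$ and a known Markov kernel $\mu$ such that $P(dx\mid z)\ge\kappa\,\mu(dx\mid z)$.

For example, $\mu$ can be a point mass at "no treatment", or uniform on a small set. Dependence on $z$ allows $X$ and $Z$ to share covariates.

Throughout, $C$ denotes constants that depend only on $\sigma$, and on $\kappa$ when Assumption 2 is used.

### 2.2 Maximum Moment Restriction

Given a kernel $k$ on $\mathcal Z$, the MMR-IV estimator of Zhang et al. (2020) is

$$\hat f_{k,\lambda}=\operatorname*{argmin}_{f\in\mathcal H}\ \frac1{n^2}\sum_{i,j=1}^n(Y_i-f(X_i))\,k(Z_i,Z_j)\,(Y_j-f(X_j))+\lambda\|f\|_{\mathcal H}^2. \tag{3}$$

## 3 Our Method

### 3.1 An Outcome-Free Risk

An *instrument* is a measurable map $h:\mathcal Z\to L^2(\nu)$. A *learner* is a possibly randomized rule that builds an instrument from pairs alone. Given $n$ further observations, an instrument defines the estimator

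$$\tilde f_h=\frac1n\sum_{i=1}^nh(Z_i)Y_i .$$

Define the operators $G_P(h)f=\mathbb E_P[h(Z)f(X)]$ and $\hat G(h)f=n^{-1}\sum_ih(Z_i)f(X_i)$, and put

$$\Phi_P(h)=\|L-G_P(h)\|_{\rm HS}^2+\frac1n\mathbb E_P\|h(Z)\|^2,\qquad \hat\Phi(h)=\|L-\hat G(h)\|_{\rm HS}^2+\frac1{n^2}\sum_i\|h(Z_i)\|^2 .$$

We set $\Phi_P(h)=\infty$ if $h$ is not square integrable. Since $\hat G(h)$ is the average of the independent operators $h(Z_i)\otimes\phi(X_i)$,

$$\mathbb E\hat\Phi(h)\le2\Phi_P(h). \tag{4}$$

Writing $h_i=h(Z_i)$, the empirical criterion has the closed form

$$\hat\Phi(h)=\int\Big[l(x,x)-\frac2n\sum_ih_i(x)l(X_i,x)+\frac1{n^2}\sum_{i,j}h_i(x)h_j(x)\{l(X_i,X_j)+1_{i=j}\}\Big]\nu(dx).$$

### 3.2 Distillation Algorithm

We first specify random synthetic structural functions. Put

$$s=\sigma/2,\qquad\eta=\kappa s/4,\qquad t=\min(\eta,1)/4,$$

with $\kappa=1/2$ when the comparison is with $P^{1/2}$. Let $g=\sum_j\xi_jb_j$, where the $\xi_j$ are independent standard normal variables. The remaining ingredients depend on the risk.

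- **For $R^{\rm G}$:** $(b_j)$ is an orthonormal basis of $\mathcal H$, $|g|=\|g\|_\infty$, and $f_0\sim\mathrm{GP}(0,(1-t^2)l)$ is independent of $g$.
- **For $R^{\rm B}$:** $(\sqrt{d_n}\,b_j)$ is an orthonormal basis of the subspace $V$ defining $d_n$, $|g|=\|g\|_{\mathcal H}$, and $f_0=0$.

Let $\chi(g)=\min\{1,(2-|g|/2)_+\}$. In both cases $\mathbb E|g|^2\le1$, so $p:=\mathbb E\chi(g)\ge1/2$. A *synthetic draw* is $(f_0,v)$ with $v=tg$, where $g$ is accepted with probability $\chi(g)$ and otherwise redrawn. It satisfies $\|v\|_\infty\le\eta$.

**Algorithm 1 (Distillation).** The inputs are an estimator $\hat f$ for $n$ observations, and $8n$ pairs.

1. Use $6n$ pairs to form $2n$ independent units $W=(X,Z,X',X^*)$. Here $(X,Z)\sim P$, the variables $X',X''\sim P_X$ are independent, and $X^*$ equals $X$ or $X''$ according to a fair coin.
2. Repeat the following independently for $a=1,\dots,n^2$.
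   - Take a synthetic draw $(f_0,v)$ and a uniformly random set of $n-1$ units.
   - Turn each unit into an observation as follows. With probability $1/2$, output $(X,f_0(X)+y,Z)$ with $y$ uniform on $\{\pm s\}$. Otherwise output $(X',f_0(X')+y,Z)$, where $y\in\{\pm s\}$ has mean $2v(X^*)$.
   - Let $\hat f_a^\pm(z,x')$ be the output of $\hat f$ on these observations together with $(x',f_0(x')\pm s,z)$, in random order. Put $h_a=n(\hat f_a^+-\hat f_a^-)/(2s)$.
3. Let $\bar h$ be the average of the $h_a$. Use the remaining pairs to form $n$ independent draws $(\tilde Z_j,\tilde X_j)\sim P_Z\otimes P_X$. Return
$$\hat h(z)=\frac1{2n}\sum_{j=1}^n\{\bar h(z,\tilde X_j)+\bar h(\tilde Z_j,\tilde X_j)\}.$$

The algorithm uses $n^2$ synthetic draws, and each evaluation of $\hat h$ takes $O(n^3)$ calls to $\hat f$.

In the synthetic data, an outcome carries information about $v$ only when the accompanying treatment has been replaced by an irrelevant one. An estimator can therefore recover $v$ only by using $Z$.

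### 3.3 The Instrument Kernel

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the integral operator of $l$ on $L^2(\nu)$, and put $\tau_J=\sum_{j>J}\lambda_j$. Given an instrument $h$, let $\psi(z)\in\mathbb R^J$ contain the coefficients of $h(z)$ on the first $J$ eigenfunctions, padded with zeros if there are fewer. Define

$$k_{h,J}(z,z')=\psi(z)^\top\Big(\frac1n\sum_{i=1}^n\psi(Z_i)\psi(Z_i)^\top\Big)^{+}\psi(z'), \tag{5}$$

where $+$ denotes the pseudoinverse. We use this kernel in (3) with $\lambda=1/n$.

## 4 Hyperparameter Selection

Let $h_1,\dots,h_M$ be produced by learners, from pairs independent of the $n$ observations used in $\tilde f_h$ and $\hat\Phi$. Choose $\hat m\in\operatorname{argmin}_m\hat\Phi(h_m)$.

**Theorem 1 (Selection of instruments).** *For every design $P$ and each $R\in\{R^{\rm G},R^{\rm B}\}$,*

$$R(\tilde f_{h_{\hat m}};P)\le C\log(2M)\min_m\mathbb E\,\Phi_P(h_m).$$

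*If $f$ is $l$-regular and $\delta\in(0,1)$, then with probability at least $1-\delta$,*

$$\|\tilde f_{h_m}-f\|^2\le8(1+\sigma^2)\log(3M/\delta)\,\hat\Phi(h_m)\quad\text{for all }m. \tag{6}$$

The bound (6) is computable and remains valid when the instrument is weak or irrelevant.

It also permits adaptation to the smoothness of $f$. Let $l_1,\dots,l_K$ satisfy Assumption 1, with each $l_{a+1}-l_a$ positive semidefinite. Let $\hat\Phi^{(a)}$ be the criterion computed from $l_a$, and let $\mathcal C_a\subset L^2(\nu)$ be the set of functions $f$ satisfying (6) with that criterion. Let $\check f$ be the minimum-norm element of the first nonempty $\mathcal C_a$, or zero if all are empty.

**Proposition 1 (Unknown smoothness).** *If $f$ is $l_a$-regular for some unknown $a$, then with probability at least $1-\delta$,*

$$\|\check f-f\|^2\le32(1+\sigma^2)\log(3M/\delta)\min_m\hat\Phi^{(a)}(h_m).$$

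## 5 Theoretical Result: Completeness and Efficiency

### 5.1 Every Estimator Can Be Distilled

Theorem 1 shows that a good learned instrument is sufficient for accurate estimation. The main result is that it is also necessary.

**Theorem 2 (Distillation).** *Let $\hat f$ be any estimator based on $n$ observations. Consider either of the following settings.*

*(a) The design $P$ is arbitrary, $P^\circ=P^{1/2}$, and $8n$ pairs are available.*

*(b) The design $P$ satisfies Assumption 2, $P^\circ=P$, and $2n$ pairs are available.*

*There are learners $\hat h^{\rm G}$ and $\hat h^{\rm B}$, not depending on $P$, such that for all such $P$,*

$$\mathbb E\,\Phi_P(\hat h^{\rm G})\le C\,R^{\rm G}(\hat f;P^\circ),\qquad \mathbb E\,\Phi_P(\hat h^{\rm B})\le C\,d_nR^{\rm B}(\hat f;P^\circ)+\frac2n .$$

*In setting (a), the learners are given by Algorithm 1.*

The estimator $\hat f$ may be nonlinear or discontinuous, and it may use outcomes to learn features or tune itself.

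**Corollary 1 (Black-box oracle inequality).** *Let $\hat f_1,\dots,\hat f_M$ be arbitrary estimators based on $n$ observations. There are estimators $\check f^{\rm G}$ and $\check f^{\rm B}$, using $9n$ observations in setting (a) and $3n$ in setting (b), such that for every $P$ in that setting,*

$$R^{\rm G}(\check f^{\rm G};P)\le C\log(2M)\min_mR^{\rm G}(\hat f_m;P^\circ),$$

$$R^{\rm B}(\check f^{\rm B};P)\le C\log(2M)\Big\{d_n\min_mR^{\rm B}(\hat f_m;P^\circ)+\frac1n\Big\}.$$

The list may contain MMR-IV with many kernels and penalties, along with sieve and neural estimators. None of them has to estimate the first stage consistently. The output is a distilled version of one candidate.

### 5.2 Efficiency and the Optimal Kernel

Let $\mathcal P$ be any class of designs satisfying Assumption 2 with a common $(\kappa,\mu)$. Let $r_n^{\rm G}$ and $r_n^{\rm B}$ be the infima of $\sup_{P\in\mathcal P}R^{\rm G}$ and $\sup_{P\in\mathcal P}R^{\rm B}$ over estimators based on $n$ observations. Define

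$$\Phi_n^*(\mathcal P)=\inf_{\hat h}\sup_{P\in\mathcal P}\mathbb E\,\Phi_P(\hat h),$$

where the infimum is over learners using $2n$ pairs.

**Corollary 2 (Efficiency bound).** *For every such class and every $n$,*

$$C^{-1}r^{\rm G}_{3n}\le\Phi_n^*(\mathcal P)\le Cr^{\rm G}_n,\qquad C^{-1}r^{\rm B}_{3n}\le\Phi_n^*(\mathcal P)\le Cd_nr_n^{\rm B}+\frac2n .$$

For a single design, with conditional expectation operator $T:\mathcal H\to L^2(P_Z)$, the bound equals $\operatorname{tr}L(I+nT^*T)^{-1}L^*$. This is the posterior variance of the Gaussian inverse problem with known operator. For a larger class, it also includes the full cost of learning the first stage.

We next show that the estimator (3) attains this bound.

**Theorem 3 (MMR-IV with a learned kernel).** *Let $h$ be produced by a learner from independent pairs, and let $f$ be $l$-regular. For $J\ge1$, put $q=\mathbb E\Phi_P(h)+\tau_J$. Let $b$ satisfy $P(dx\mid z)\le b\,\nu(dx)$, with $b=\infty$ if no finite bound holds. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

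$$\|\hat f_{k_{h,J},1/n}-f\|^2\le C\delta^{-3}\,q\,\min\{J,\ 1+bJ^2q\}.$$

**Corollary 3 (Optimal kernels).** *Let $r\in(0,1]$. In each case below, MMR-IV with $\lambda=1/n$ and a kernel of the form (5), using $3n$ observations in total, has the stated squared error uniformly over $P\in\mathcal P$ and $l$-regular $f$.*

*(i) If $r>r_n^{\rm G}$ and $\nu$ is a point mass, a kernel of rank one gives $O_p(r)$.*

*(ii) If $r>r_n^{\rm G}$, $\tau_J=O(J^{-2})$, and $b$ is bounded over $\mathcal P$, a kernel of rank at most $\lceil r^{-1/2}\rceil$ gives $O_p(r)$.*

*(iii) If $r>r_n^{\rm B}$ and $l$ is a Gaussian kernel on a compact subset of $\mathbb R^d$, a kernel of rank $O(\log^dn)$ gives $O_p\big((r+n^{-1})\log^{2d}n\big)$.*

### 5.3 Sharpness

**Proposition 2.** *For every $n\ge3$, the following examples exist.*

*(i) A class of designs, not required to satisfy overlap, on which one estimator has $R^{\rm G}\le\sigma^2/n$, while every learner using $8n$ pairs has $\sup_P\mathbb E\Phi_P\ge1/2$.*

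*(ii) A kernel with $d_n\le\sqrt n+2$ and a class satisfying Assumption 2 with $\kappa=1/2$, on which one estimator has $R^{\rm B}\le Cn^{-1/2}$, while every learner using $8n$ pairs has $\sup_P\mathbb E\Phi_P\ge1/(C\log^2n)$.*

Thus one cannot take $P^\circ=P$ for all designs in Theorem 2, and the factor $d_n$ is optimal in general up to logarithms.

## 6 Related Work

**Optimal instruments.** For finite-dimensional parameters, Chamberlain (1987) derived the asymptotic efficiency bound, and Bennett and Kallus (2023) attain it with kernel test functions. In linear IV, Chen, Chen and Lewis (2020) relate the error of a split-sample estimator to out-of-sample first-stage fit. Mikusheva and Sun (2022) prove an impossibility result when the coefficients of many instruments are completely unknown. Theorem 2 concerns an infinite-dimensional, ill-posed target, and applies to each estimator at each design.

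**Nonparametric rates.** The lower bounds of Hall and Horowitz (2005), Chen and Reiss (2011) and Meunier et al. (2024) hold even when the operator is known. The matching upper bounds require enough first-stage regularity or data. Baquet and Van Bever (2026) list lower bounds reflecting the first-stage sample as open. Corollary 2 accounts for learning the first stage, although it does not evaluate the rate for particular classes.

**Selection.** Zhang et al. (2021) select instrument kernels for parametric models by identifiability and complexity. Chen, Christensen and Kankanala (2025) choose a sieve dimension adaptively, and Tan and Syrgkanis (2026) choose a penalty by a discrepancy principle. The closest result for arbitrary candidates is Theorem 6 of Ghassami, Robins and Rotnitzky (2025). It controls the projected error, with remainders involving the errors of first-stage estimators. Corollary 1 controls the strong norm and has no first-stage remainder. Its benchmark is a candidate's risk, whereas theirs is a candidate's realized error.

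**Borrowed ideas.** The criterion $\Phi_P$ is a resolution–variance trade-off in the tradition of Backus and Gilbert (1970). It is related to kernel balancing (Kallus, 2020) and to the adjoint equation of Severini and Tripathi (2012). Near-optimality of linear estimators with a known operator is classical (Donoho, 1994). The proof uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995), the decomposition of Hoeffding (1948), and the smoothing effect of subsampling (Bühlmann and Yu, 2002). The synthetic data resemble two-sample IV (Angrist and Krueger, 1992), and the leave-one-out step resembles jackknife IV (Angrist, Imbens and Krueger, 1999). Proposition 1 follows the idea of Lepski (1991).

## 7 Conclusion and Discussion

Up to the factors stated above, nonparametric IV regression is equivalent to learning an instrument from treatment–instrument pairs. This equivalence gives an efficiency bound, an optimal kernel for MMR-IV, and a way to combine arbitrary methods in the strong norm.

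The results have limits. Constants are not sharp, and the optimal kernel for a class is constructed from a near-optimal estimator for that class. The reduction in setting (b) is not claimed to be computationally efficient, and we have not tested Algorithm 1 numerically. Competitors are judged over all errors satisfying (1), so gains from stronger restrictions, such as full independence of $\varepsilon$ and $Z$, are not covered.

## Appendix A Detailed Proofs

### A.1 Proofs of Theorem 1 and Proposition 1

We use the following fact. Let $\varepsilon_i$ be independent and $\sigma$-sub-Gaussian, and let $c_i$ be Hilbert space vectors with $w=\sum\|c_i\|^2\in(0,\infty)$. Then

$$\mathbb E\exp\Big(\frac{\|\sum_ic_i\varepsilon_i\|^2}{4\sigma^2w}\Big)\le\sqrt2. \tag{7}$$

To see this, diagonalize $\sum c_i\otimes c_i$. This writes $\|\sum c_i\varepsilon_i\|^2/w$ as a convex combination of squares of $\sigma$-sub-Gaussian variables $U$. Each satisfies $\mathbb Ee^{U^2/(4\sigma^2)}\le\sqrt2$, and Jensen's inequality gives (7).

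Condition on the instruments $h_m$, and write $\mathbf Z=(Z_1,\dots,Z_n)$. Put

$$B_m=\hat G(h_m)-L,\qquad e_m=\frac1n\sum_ih_m(Z_i)\varepsilon_i,\qquad w_m=\frac1{n^2}\sum_i\|h_m(Z_i)\|^2.$$

Then $\tilde f_{h_m}-f=B_mf+e_m$ and $\hat\Phi(h_m)=\|B_m\|_{\rm HS}^2+w_m$.

*The probability bound.* By (7), applied conditionally on $(f,\mathbf Z)$,

$$\Pr(\|e_m\|^2>4\sigma^2w_mu)\le\sqrt2e^{-u}.$$

Similarly, $\Pr(\|B_mf\|^2>4u\|B_m\|_{\rm HS}^2)\le\sqrt2e^{-u}$ for $u\ge1$. This follows from (7) conditionally on the pairs when $f$ is Gaussian, and from (2) when $f$ is in the ball. Taking $u=\log(3M/\delta)$ and a union bound proves (6).

*The risk bound.* Let $\Lambda=\max_m\|e_m\|^2/w_m$, with $0/0=0$. For every $m$,

$$\|\tilde f_{h_{\hat m}}-f\|^2\le2\|B_{\hat m}f\|^2+2\Lambda\hat\Phi(h_m).$$

The operator $B_{\hat m}$ depends only on the pairs, and $\|B_{\hat m}\|^2_{\rm HS}\le\hat\Phi(h_m)$. By (2), the first term contributes at most $2\mathbb E\hat\Phi(h_m)$ to either risk.

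For the second term, the tail bound above gives $\mathbb E[\Lambda^2\mid f,\mathbf Z]\le C\log^2(2M)$ for every error law. Given $\mathbf Z$, the difference $B_m-\mathbb E[B_m\mid\mathbf Z]$ is a sum of independent centered terms with norms at most $2\|h_m(Z_i)\|/n$. Expanding the fourth power bounds its fourth moment by $48w_m^2$. Hence

$$\mathbb E[\hat\Phi(h_m)^2\mid\mathbf Z]^{1/2}\le C\big(\|\mathbb E[B_m\mid\mathbf Z]\|_{\rm HS}^2+w_m\big)\le C\,\mathbb E[\hat\Phi(h_m)\mid\mathbf Z].$$

The conditional Cauchy–Schwarz inequality and (4) complete the proof of Theorem 1.

*Proposition 1.* The closed form of $\hat\Phi$ shows that $\hat\Phi^{(a)}(h)$ is nondecreasing in $a$. The sets $\mathcal C_a$ are therefore nested. With probability at least $1-\delta$ we have $f\in\mathcal C_a$, and then also $\check f\in\mathcal C_a$. The triangle inequality gives the claim. ∎

### A.2 Proof of Theorem 2

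Let $R$ denote the risk under consideration, $R^{\rm G}(\hat f;P^\circ)$ or $R^{\rm B}(\hat f;P^\circ)$. There is nothing to prove when $R=\infty$, so assume it is finite. By Jensen's inequality, averaging $\hat f$ over its internal randomness and the order of its inputs does not increase its risk. Until the last step, we take $\hat f$ to be deterministic and symmetric.

#### Step 1: A family of confounded models

Put $\pi=P_X\otimes P_Z$ in setting (a), and $\pi(dx,dz)=\mu(dx\mid z)P_Z(dz)$ in setting (b). In both settings $P^\circ\ge\kappa\pi$. Write $T^\circ v(z)=\mathbb E_{P^\circ}[v(X)\mid Z=z]$. For $\|v\|_\infty\le\eta$, define

$$Q_v(dx,\{\pm s\},dz)=\frac12P^\circ(dx,dz)\pm\frac{T^\circ v(z)}{2s}\,\pi(dx,dz).$$

Since $\eta=\kappa s/4$, this is a probability law with $\frac34Q_0\le Q_v\le\frac54Q_0$. Its design is $P^\circ$, and its middle coordinate $y$ has conditional mean $T^\circ v(Z)$ given $Z$.

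The residual $y-v(X)$ is thus conditionally centered and bounded by $\sigma$. By Hoeffding's lemma, $(X,f_0(X)+y,Z)$ satisfies (1) with structural function $f_0+v$.

The next lemma expresses expectations under $Q_v$ using first-stage data only.

- In setting (a), let $W$ be a unit from Algorithm 1, and put $\zeta=(Z,X')$.
- In setting (b), let $W=(X,Z)\sim P$, and put $X^*=X$ and $\zeta=Z$.

**Lemma 1.** *There are linear maps $A_0$ and $D$, not depending on $P$, with the following properties. They send a function $u$ of one observation to a function of $W$ and of $\zeta$, respectively, and $A_01=1$, $D1=0$. For $\|v\|_\infty\le\eta$, the map*

$$A_vu=A_0u+v(X^*)\,Du(\zeta)$$

*satisfies*

$$\mathbb E\,A_vu=\mathbb E_{Q_v}u,\qquad \mathbb E|A_vu|^2\le\tfrac32\mathbb E_{Q_v}u^2,\qquad \mathbb E|Du|^2\le c_D\mathbb E_{Q_v}u^2,$$

*where $c_D=4/(3\kappa s^2)$.*

*Proof.* Write $u(x,\pm s,z)=u_{\rm e}(x,z)\pm u_{\rm o}(x,z)$. Then

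$$\mathbb E_{P^\circ}(u_{\rm e}^2+u_{\rm o}^2)=\mathbb E_{Q_0}u^2\le\tfrac43\mathbb E_{Q_v}u^2.$$

In setting (a), take

$$A_0u=\tfrac12\{u_{\rm e}(X,Z)+u_{\rm e}(X',Z)\},\qquad Du=u_{\rm o}(X',Z)/s.$$

In setting (b), take

$$A_0u=u_{\rm e}(X,Z),\qquad Du=s^{-1}\int u_{\rm o}(x,Z)\,\mu(dx\mid Z).$$

In both settings $\mathbb E[v(X^*)\mid\zeta]=T^\circ v(Z)$. It follows that

$$\mathbb EA_vu=\mathbb E_{P^\circ}u_{\rm e}+s^{-1}\int u_{\rm o}\,T^\circ v\,d\pi=\mathbb E_{Q_v}u.$$

Moreover,

$$\mathbb E|Du|^2\le s^{-2}\int u_{\rm o}^2\,d\pi\le(\kappa s^2)^{-1}\mathbb E_{P^\circ}u_{\rm o}^2,$$

which gives the bound on $D$.

In setting (a), $A_vu$ is the conditional expectation, given $W$, of $u$ at the synthetic observation of Algorithm 1 before $f_0$ is added. That observation therefore has law $Q_v$, and $A_v$ is a contraction.

In setting (b), with norms taken in $L^2(P)$, we have $\|A_vu\|\le\|u_{\rm e}\|+\frac14\|u_{\rm o}\|$. Its square is at most $\frac{17}{16}\cdot\frac43\,\mathbb E_{Q_v}u^2\le\frac32\mathbb E_{Q_v}u^2$. ∎

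These maps act coordinatewise on functions of several observations, including $L^2(\nu)$-valued functions. Their operator norms multiply under tensor products.

#### Step 2: Subsampling

Given $f_0$, define

$$u(o_1,\dots,o_n)=\hat f\big((x_i,f_0(x_i)+y_i,z_i)_{i\le n}\big),\qquad r(f_0,v)=\mathbb E_{Q_v^n}\|u-f_0-v\|^2,$$

where $o_i=(x_i,y_i,z_i)$. The function $u$ does not depend on $v$.

In the Gaussian case, $f_0+tg\sim\mathrm{GP}(0,l)$. In the ball case, $\|tg\|_{\mathcal H}\le1$ whenever $|g|\le4$. Step 1 therefore gives, in both cases,

$$\mathbb E_{f_0,g}\big[1_{|g|\le4}\,r(f_0,tg)\big]\le R. \tag{8}$$

Take $N=2n$ independent units, and write $W_{-i}$ for all of them except $W_i$. Define

$$F_v=\binom Nn^{-1}\sum_{|S|=n}A_v^{\otimes n}u(W_S),$$

$$H_v(\zeta;W_{-i})=n\binom{N-1}{n-1}^{-1}\sum_{|S|=n-1,\ i\notin S}(D\otimes A_v^{\otimes(n-1)})u(\zeta,W_S).$$

By (8) and the comparability of the laws $Q_v$, for almost every $f_0$ all of these expressions are square integrable. Each is a polynomial in the values $v(X_i^*)$, with almost surely finite coefficients. Since $A_v$ is affine in $v$, the product rule gives, for any direction $e$,

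$$\frac{d}{d\alpha}F_{v+\alpha e}\Big|_{\alpha=0}=\frac1N\sum_{i=1}^Ne(X_i^*)\,H_v(\zeta_i;W_{-i}). \tag{9}$$

Let $H_v^{(k)}$ be the part of order $k$ in the Hoeffding decomposition of $H_v(\zeta;\cdot)$. Expectations involving $H_v$ include an independent $\zeta$.

**Lemma 2.** *For $\|v\|_\infty\le\eta$,*

$$\mathbb E\|F_v-f_0-v\|^2\le r(f_0,v),\qquad \sum_{k\ge0}(k+1)\,\mathbb E\|H_v^{(k)}\|^2\le9c_D\,n\,r(f_0,v).$$

*Proof.* Write the Hoeffding decomposition under $Q_v^n$ as $u=\sum_{S\subset[n]}u_{|S|}(o_S)$. Put $V_k=\binom nk\mathbb E\|u_k\|^2$ for $k\ge1$. Then

$$r(f_0,v)=\|u_0-f_0-v\|^2+\sum_{k\ge1}V_k.$$

By Lemma 1, $A_v^{\otimes k}u_k$ has mean zero in each argument. Thus $F_v$ has mean $u_0$, and its part of order $k$ is

$$\binom nk\binom Nk^{-1}\sum_{|S|=k}A_v^{\otimes k}u_k(W_S).$$

The summands are orthogonal, and $\binom nk/\binom Nk\le2^{-k}$. This part therefore has second moment at most $(3/4)^kV_k$, which proves the first claim.

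Since $D1=0$, the same calculation gives

$$H_v^{(k)}=n\binom{n-1}k\binom{N-1}k^{-1}\sum_{|S|=k,\ i\notin S}(D\otimes A_v^{\otimes k})u_{k+1}(\zeta,W_S).$$

Using $\binom{n-1}k/\binom{N-1}k\le2^{-k}$ and $n\binom{n-1}k=(k+1)\binom n{k+1}$, we obtain

$$\mathbb E\|H_v^{(k)}\|^2\le c_D\,n\,(k+1)(3/4)^kV_{k+1}.$$

Finally, $(k+1)^2(3/4)^k\le9$ for all $k\ge0$. ∎

#### Step 3: The distilled instrument

Define

$$H=p^{-1}\mathbb E_{f_0,g}[\chi(g)H_{tg}],\qquad h(\zeta)=\frac1N\sum_{i=1}^NH(\zeta;W_{-i}).$$

These formulas do not involve $P$. Set $h=0$ wherever an integral fails to converge absolutely. This happens only on a null set when $R<\infty$. Jensen's inequality, Lemma 2 and (8) give

$$\sum_k(k+1)\,\mathbb E\|H^{(k)}\|^2\le18c_DnR,\qquad \mathbb E\|h(\zeta)\|^2\le18c_DnR. \tag{10}$$

Let $G^*(h)=\mathbb E[h(\zeta)\otimes\phi(X^*)]$, where the expectation is over a fresh unit only.

**Lemma 3.** $\ \mathbb E\sum_j\|(G^*(h)-L)b_j\|^2\le CR$.

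*Proof.* We compare both $L$ and $G^*(h)$ with the leave-one-out operator

$$\bar G=\frac1N\sum_iH(\zeta_i;W_{-i})\otimes\phi(X_i^*).$$

*Comparison with $L$.* Fix the units and put $\Psi=F_{tg}-L(f_0+tg)$. Write $\partial_j$ for the derivative in $\xi_j$. By (9) and Gaussian integration by parts,

$$tp\,(\bar G-L)b_j=\mathbb E_{f_0,g}[\chi\,\partial_j\Psi]=\mathbb E_{f_0,g}[\xi_j\chi\Psi]-\mathbb E_{f_0,g}[(\partial_j\chi)\Psi].$$

The function $\chi$ is $\frac12$-Lipschitz in any finite set of the coordinates $\xi_j$, and it vanishes when $|g|>4$. Hence $\sum_j(\partial_j\chi)^2\le\frac14\,1_{|g|\le4}$ almost surely. Apply Bessel's inequality to the first term and Cauchy–Schwarz to the second. This gives

$$t^2p^2\sum_j\|(\bar G-L)b_j\|^2\le\tfrac94\,\mathbb E_{f_0,g}\big[1_{|g|\le4}\|\Psi\|^2\big].$$

Averaging over the units, Lemma 2 and (8) yield

$$\mathbb E\sum_j\|(\bar G-L)b_j\|^2\le9t^{-2}R.$$

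*Comparison with $G^*(h)$.* Let $\mathbb E_i$ integrate out $W_i$. Then $\bar G-G^*(h)=N^{-1}\sum_i\Delta_i$, where

$$\Delta_i=(I-\mathbb E_i)\big[H(\zeta_i;W_{-i})\otimes\phi(X_i^*)\big].$$

Let $\Delta_{i,S}$ be the Hoeffding component of $\Delta_i$ indexed by $S\subset[N]$. It vanishes unless $i\in S$. In that case it equals $(I-\mathbb E_i)[H_{S\setminus\{i\}}\otimes\phi(X_i^*)]$, where $H_{S\setminus\{i\}}$ is the corresponding component of $H(\zeta_i;\cdot)$. Its second moment is at most $\mathbb E\|H_{S\setminus\{i\}}\|^2$. Orthogonality and Cauchy–Schwarz now give

$$\mathbb E\Big\|\sum_i\Delta_i\Big\|_{\rm HS}^2\le\sum_S|S|\sum_{i\in S}\mathbb E\|\Delta_{i,S}\|_{\rm HS}^2\le N\sum_k(k+1)\,\mathbb E\|H^{(k)}\|^2.$$

By (10), $\mathbb E\|\bar G-G^*(h)\|_{\rm HS}^2\le9c_DR$. Since $\sum_j\|Bb_j\|^2\le\|B\|_{\rm HS}^2$ for every $B$, the two comparisons prove the lemma. ∎

#### Step 4: Conclusion

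In the Gaussian case, Lemma 3 states that $\mathbb E\|G^*(h)-L\|_{\rm HS}^2\le CR$.

In the ball case, Lemma 3 bounds the expected squared Hilbert–Schmidt norm on $V$ by $Cd_nR$. By the definition of $V$, the contribution of $V^\perp$ is at most $2n^{-1}(1+\mathbb E\|h(\zeta)\|^2)$. Together with (10), this gives

$$\mathbb E\|G^*(h)-L\|_{\rm HS}^2+\frac1n\mathbb E\|h(\zeta)\|^2\le\begin{cases}CR&\text{for }R^{\rm G},\\ Cd_nR+2/n&\text{for }R^{\rm B}.\end{cases} \tag{11}$$

In setting (b), $G^*=G_P$ and $\zeta=Z$, so (11) proves the theorem with $\hat h=h$.

In setting (a), it remains to account for the sampling in Algorithm 1. Given the units, the $h_a$ are independent with mean $h$. The map $D$ annihilates the constant $f_0+v$, so Lemma 1 and (8) give

$$\mathbb E\|h_a(\zeta)\|^2\le2c_Dn^2R.$$

This bound also holds for the original estimator, by conditioning on its random seed and input order. Therefore $\mathbb E\|\bar h(\zeta)-h(\zeta)\|^2\le2c_DR$.

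The difference $\bar h-h$ is conditionally centered, and $\|G^*(e)\|_{\rm HS}^2\le\mathbb E\|e(\zeta)\|^2$ for any $e$. Replacing $h$ by $\bar h$ thus adds at most $CR$ to the left side of (11).

Finally,

$$G^*(\bar h)=\tfrac12\mathbb E[\bar h(Z,X')\otimes\phi(X)]+\tfrac12\mathbb E[\bar h(Z,X')]\otimes\mathbb E\phi(X).$$

Given $\bar h$, the operator $G_P(\hat h)$ is an average of $n$ independent terms with this mean. Each has second moment at most $\mathbb E\|\bar h(\zeta)\|^2$. Also, $\mathbb E\|\hat h(Z)\|^2\le\mathbb E\|\bar h(\zeta)\|^2$ by convexity. Hence

$$\mathbb E\Phi_P(\hat h)\le\mathbb E\|G^*(\bar h)-L\|_{\rm HS}^2+\frac2n\mathbb E\|\bar h(\zeta)\|^2.$$

Since $n^{-1}\mathbb E\|\bar h(\zeta)\|^2\le CR$, the theorem follows. ∎

### A.3 Proof of Theorem 3

The Gram matrix of (5) is $n\Pi$, where $\Pi$ is the orthogonal projection onto the column span of the matrix with rows $\psi(Z_i)^\top$. It has rank at most $J$ and is determined by $(h,\mathbf Z)$.

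Define $\hat S:\mathcal H\to\mathbb R^n$ by $\hat Sf=\Pi(f(X_i))_{i\le n}$, and put

$$S=\mathbb E[\hat S\mid h,\mathbf Z],\quad \Delta=\hat S-S,\quad \hat\Gamma=I+\hat S^*\hat S,\quad\Gamma=I+S^*S,\quad e=\Pi(\varepsilon_i)_{i\le n}.$$

The minimizer of (3) is $\hat\Gamma^{-1}\hat S^*\Pi(Y_i)_{i\le n}$. Its error in $L^2(\nu)$ is

$$-Bf+L\hat\Gamma^{-1}\hat S^*e,$$

where $B$ is a bounded map on $C(\mathcal X)$ whose restriction to $\mathcal H$ is $L\hat\Gamma^{-1}$.

*A first bound.* The ridge identity gives

$$\hat q:=\operatorname{tr}L\hat\Gamma^{-1}L^*=\min_A\big\{\|L-A\hat S\|_{\rm HS}^2+\|A\|_{\rm HS}^2\big\}.$$

The same identity holds for $q_0:=\operatorname{tr}L\Gamma^{-1}L^*$, with $S$ in place of $\hat S$.

Let $E_J$ project onto the first $J$ eigenfunctions, and take $Ay=n^{-1}\sum_iE_Jh(Z_i)y_i$. Since $A\Pi=A$, we get $\hat q\le\tau_J+\hat\Phi(h)$. By (4), $\mathbb E\hat q\le2q$. The same $A$ and conditional Jensen's inequality give $\mathbb Eq_0\le2q$.

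By (2), $\mathbb E\|Bf\|^2\le\mathbb E\hat q\le2q$. Moreover, $\mathbb E\|e\|^2\le\sigma^2J$. Since $\|\hat\Gamma^{-1/2}\hat S^*\|_{\rm op}\le1$,

$$\|L\hat\Gamma^{-1}\hat S^*e\|\le\sqrt{\hat q}\,\|e\|. \tag{12}$$

Markov's inequality now proves the bound with factor $J$.

*A refined bound.* Suppose $b<\infty$, and let $\gamma=\|\Delta\Gamma^{-1/2}\|_{\rm op}$. By conditional independence of the $X_i$,

$$\mathbb E[\gamma^2\mid h,\mathbf Z]\le\sum_i\Pi_{ii}\,\mathbb E\big[\|\Gamma^{-1/2}\phi(X_i)\|_{\mathcal H}^2\mid h,\mathbf Z\big]\le bJq_0.$$

We claim that

$$\|L\hat\Gamma^{-1}\hat S^*e\|\le\|L\Gamma^{-1}S^*e\|+3\gamma\sqrt{\hat q}\,\|e\|. \tag{13}$$

If $\gamma>1/2$, this follows from (12). If $\gamma\le1/2$, then for every $a\in\mathcal H$,

$$\|\hat\Gamma^{1/2}a\|\ge\|\Gamma^{1/2}a\|-\|\Delta a\|\ge\tfrac12\|\Gamma^{1/2}a\|.$$

Hence $\|\Delta\hat\Gamma^{-1/2}\|_{\rm op}\le2\gamma$. Now use the identity

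$$\hat\Gamma^{-1}\hat S^*-\Gamma^{-1}S^*=\hat\Gamma^{-1}\big[\Delta^*(I-S\Gamma^{-1}S^*)-\hat S^*\Delta\Gamma^{-1}S^*\big].$$

Multiplied on the left by $\hat\Gamma^{1/2}$, its right side has operator norm at most $2\gamma+\gamma$. This proves (13).

Finally, $L\Gamma^{-1}S^*$ is determined by $(h,\mathbf Z)$, so

$$\mathbb E\|L\Gamma^{-1}S^*e\|^2\le\sigma^2\mathbb Eq_0\le2\sigma^2q.$$

Apply Markov's inequality at level $\delta/5$ to each of $\|Bf\|^2$, $\hat q$, $\|e\|^2$, $\gamma^2$ and $\|L\Gamma^{-1}S^*e\|^2$. On the resulting event, (12) and (13) give both bounds in the theorem. ∎

### A.4 Proofs of the Corollaries

For Corollary 1, distill all $M$ estimators on the same pairs. Then apply Theorem 1 to $n$ further observations.

In Corollary 2, the upper bounds on $\Phi_n^*$ follow from Theorem 2(b). The lower bounds follow from Theorem 1 with $M=1$.

For Corollary 3, distill an estimator whose risk is at most $r$ throughout $\mathcal P$, and apply Theorem 3.

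- In (i), take $J=1$, so that $\tau_J=0$.
- In (ii), take $J=\lceil r^{-1/2}\rceil$, so that $q=O(r)$ and $J^2q=O(1)$.
- In (iii), take $J=d_n$. Then $\tau_J\le\|L|_{V^\perp}\|_{\rm HS}^2\le1/n$ and $q\le C(d_nr+1/n)$. ∎

### A.5 Proof of Proposition 2

Put $N=8n$ and $K=2n(N+1)$. Suppose $\omega\in\{\pm1\}^K$ is uniform, and $h\in\mathbb R^K$ is computed from data that reveal at most $N$ of its entries. Then

$$\mathbb E\Big(\frac1K\sum_jh_j\omega_j\Big)^2\le\frac{2(N+1)}K\,\mathbb E\frac1K\sum_jh_j^2=\frac1n\,\mathbb E\frac1K\sum_jh_j^2. \tag{14}$$

This follows from Cauchy–Schwarz on the revealed entries and conditional independence of the remaining signs. In both parts we bound the risk from below on average over the signs, and we may assume $\mathbb Eh(Z)^2<\infty$.

**(i)** Let $\mathcal X=\{\pm1\}$, $l(x,x')=xx'$ and $\nu=\delta_1$. Let $Z$ be uniform on $[K]$, and put $X=\omega_Z$.

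Since $X$ is a function of $Z$, the estimator $n^{-1}\sum_iX_iY_i$ has risk at most $\sigma^2/n$. For any learner, the inequality $(1-G)^2\ge\frac12-G^2$ and (14) show that the average of $\mathbb E\Phi_P$ over $\omega$ is at least $1/2$.

**(ii)** Let $m=\lceil\sqrt n\rceil$, and let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. Take

$$\mathcal X=\{0,e_0\}\cup\{\pm(e_0+e_a):1\le a\le m\},\qquad l(x,x')=c^2\langle x,x'\rangle,\qquad\nu=\delta_{e_0}.$$

Assumption 1 holds for some $c\le1$ with $c^2\asymp1/\log n$. The unit ball consists of the functions $c\langle\theta,\cdot\rangle$ with $\|\theta\|_2\le1$.

Designs are indexed by $\omega\in\{\pm1\}^{m\times K}$. Let $\alpha=(\log n)/n$, and draw $a$ uniformly from $[m]$.

- With probability $\alpha$, set $Z=(a,\omega_{a\cdot})$ and $X=0$. Such an observation reveals row $a$.
- Otherwise set $Z=(a,j)$ with $j$ uniform on $[K]$, and let $X$ equal $0$ or $\omega_{aj}(e_0+e_a)$ with equal probability.

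Assumption 2 holds with $\mu=\delta_0$ and $\kappa=1/2$.

*Upper bound.* Take the first row $a$ revealed in the first half of the sample. If there is none, which has probability $O(n^{-1/2})$, output zero. Otherwise, average

$$\frac{2m}{1-\alpha}\sum_j1\{Z=(a,j)\}\,\omega_{aj}\,Y$$

over the second half. This average has conditional mean $c(\theta_0+\theta_a)$ and variance at most $Cm/n$. Since $a$ is uniform, $\mathbb E\theta_a^2\le1/m$. Thus $R^{\rm B}\le Cn^{-1/2}$.

*Lower bound.* Let $\omega$ be uniform, and let $\mathcal A$ be the set of rows revealed to the learner. We can identify $L$ with $ce_0$ and $G_P(h)$ with $c\sum_a\beta_a(e_0+e_a)$, where

$$\beta_a=\frac{1-\alpha}{2mK}\sum_jh(a,j)\omega_{aj}.$$

Applying the argument for (14) to each unrevealed row gives

$$\mathbb E\Big\|\sum_{a\notin\mathcal A}\beta_a(e_0+e_a)\Big\|_2^2\le(m+1)\,\mathbb E\sum_{a\notin\mathcal A}\beta_a^2\le\frac1n\mathbb Eh(Z)^2.$$

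The squared distance from $e_0$ to the span of $\{e_0+e_a:a\in\mathcal A\}$ is $1/(1+|\mathcal A|)$. Using $\|x-y\|^2\ge\frac12\|x\|^2-\|y\|^2$ and Jensen's inequality, we conclude that

$$\mathbb E\Phi_P(h)\ge\frac{c^2}2\,\mathbb E\frac1{1+|\mathcal A|}\ge\frac{c^2}{2(1+8\log n)}.\qquad∎$$
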